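# New lower bounds for small Ramsey numbers using layered colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furini, Ljubić and San Segundo obtained 17 lower bounds for $R(3,n)$, with $26\le n\le 46$, from circulant graphs, and carried them to larger parameters by three classical recursions. We do not raise any of these 17 values. We strengthen the passage to larger parameters instead. For $a\ge2$, $k\ge 2$ and $l\ge4$ we prove, among other inequalities,
$$R(3,4a)\ge 6R(3,a+1)-11,\qquad R(5,l+3)\ge 5R(3,l)-4,$$
$$R(3,k,l+3)\ge 6R(k,l)-5,\qquad R(3k-2,l+1)\ge 7R(k,l)-6.$$
Applied to published colorings, our constructions give 26 lower bounds that exceed all the earlier values known to us. Eleven concern $R(3,n)$ with $63\le n\le 84$. The others include $R(5,16)\ge301$, $R(5,21)\ge496$, $R(7,12)\ge420$, $R(7,16)\ge708$ and $R(3,3,16)\ge361$. Apart from the cited input bounds, the proofs need no computer.

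**Key words:** Ramsey numbers, Constructive lower bounds, Triangle-free graphs, Graph products.

## 1. Introduction

The Ramsey number $R(m,n)$ is the least $q$ such that every blue/red coloring of the edges of $K_q$ contains a blue $K_m$ or a red $K_n$. The three-color number $R(m,k,l)$ is defined in the same way. Few exact values are known, and the best bounds are collected in the survey of Radziszowski [10].

For small parameters, good colorings are usually found by computer. The search stops when clique numbers become too expensive to certify, which in [4] happens at about 360 vertices. Beyond that point one builds larger colorings from several copies of a certified one. In this article we give more efficient ways of joining the copies.

### 1.1. Basic notation, definitions and properties

For a simple graph $G$, we write $N(v)$ for the neighborhood of a vertex, $\omega(G)$ for the clique number and $\alpha(G)$ for the independence number. The subgraph induced by $U$ is $G[U]$.

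**Definition 1** ($(m,n)$-graph). *An $(m,n)$-graph is a graph $G$ with $\omega(G)<m$ and $\alpha(G)<n$.*

An $(m,n)$-graph of order $q$ exists if and only if $R(m,n)\ge q+1$.

All our graphs have their vertices in a product $T\times V(G)$. The vertex $(i,u)$ lies in *layer* $i$ and has *position* $u$. For a set $I$ of such vertices, we put
$$S_u=\{i:(i,u)\in I\},\qquad X_i=\{u:(i,u)\in I\},$$
so that $|I|=\sum_u|S_u|=\sum_i|X_i|$.

### 1.2. Related works

Circulant graphs give lower bounds for $R(3,n)$ up to $n=49$ [7], and 17 entries in that range were improved in [4]. We recall a later report, by a group including the authors of [4], of further improvements for $n\le49$. We could not consult it, but any such bound can be used as input to our inequalities. Several bounds for $R(3,n)$ with $n\le22$ were recently raised by automated search [9]; see also [8]. The asymptotic bound of [6] concerns sufficiently large $n$, and we do not improve it.

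The bounds of [4] are propagated there by the inequalities
$$R(3,4a+1)\ge 6R(3,a+1)-5, \tag{1}$$
$$R(5,l+1)\ge 4R(3,l)-3, \tag{2}$$
$$R(3,k,l+1)\ge 4R(k,l)-3. \tag{3}$$
Inequality (1) is due to Chung, Cleve and Dagum [2]. Inequalities (2) and (3), for $l\ge4$, are due to Xu, Xie, Exoo and Radziszowski [13], and (2) is a case of their bound $R(2k-1,l+1)\ge4R(k,l)-3$. To fill the gaps left by (1), one can use the increments
$$R(3,s+1)\ge R(3,s)+3,\quad R(3,s+2)\ge R(3,s)+7,\quad R(3,s+3)\ge R(3,s)+11 \tag{4}$$
for $s\ge3$; see [5, 14]. Other constructions appear in [3, 11, 12].

We borrow three ideas.

- Section 2 extends the six-layer fibration of [2]. It combines it with a device of Zhu, Xu and Radziszowski [14], who delete vertices and join their neighborhoods completely.
- Section 3 extends the four-layer construction of [13].
- Our rule for joining three layers by a linear order is a variant of the Andrásfai graphs [1].

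### 1.3. Contribution of the paper

Our general result is the following.

**Theorem 1.** *Let $a\ge2$, $k\ge2$ and $l\ge4$. Then*
$$R(3,4a)\ge 6R(3,a+1)-11, \tag{5}$$
$$R(3,5a+1)\ge 8R(3,a+1)-7,\qquad R(3,5a)\ge 8R(3,a+1)-15, \tag{6}$$
$$R(5,l+3)\ge 5R(3,l)-4, \tag{7}$$
$$R(3,k,l+2)\ge 5R(k,l)-4,\qquad R(3,k,l+3)\ge 6R(k,l)-5, \tag{8}$$
$$R(3k-2,l+1)\ge 7R(k,l)-6. \tag{9}$$
*Moreover, for every integer $q$ with $a+1<q<R(3,a+1)$,*
$$R(3,4a-1)\ge 6(q-c-2)+1,\qquad\text{where } c=\left\lfloor \frac{a(a-1)}{q-a-1}\right\rfloor. \tag{10}$$

For every $a\ge2$, inequality (5) is strictly stronger than (1) followed by (4). Indeed, the latter give $R(3,4a)\ge6R(3,a)+6$, and $R(3,a+1)\ge R(3,a)+3$. Inequalities (7) and (8) replace the factor 4 in (2) and (3) by 5 or 6, at the price of a constant shift in the last parameter.

Combining our constructions with published colorings gives the following bounds.

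**Theorem 2.**
$$\begin{array}{llll}
R(3,63)\ge523, & R(3,64)\ge547, & R(3,67)\ge565, & R(3,68)\ge589,\\
R(3,72)\ge625, & R(3,76)\ge655, & R(3,79)\ge697, & R(3,80)\ge729,\\
R(3,81)\ge737, & R(3,83)\ge757, & R(3,84)\ge781, & \\[4pt]
R(5,16)\ge301, & R(5,20)\ge461, & R(5,21)\ge496, & R(5,22)\ge526,\\
R(5,23)\ge551, & R(7,12)\ge420, & R(7,16)\ge708, & R(8,18)\ge1123,\\
R(8,19)\ge1429, &&&\\[4pt]
R(3,3,11)\ge176, & R(3,3,12)\ge211, & R(3,3,13)\ge235, & R(3,3,14)\ge277,\\
R(3,3,15)\ge313, & R(3,3,16)\ge361. &&
\end{array}$$

*Proof.* See the Appendix. □

Theorem 2 extends the list of [4] to other parameters. It does not improve any entry with $26\le n\le46$, and our graphs are not claimed to be circulant.

Section 2 proves (5), (6) and (10). Section 3 proves (7), (8) and (9). Section 4 compares the resulting numbers with earlier ones, and Section 5 concludes.

## 2. Triangle-free layered graphs

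### 2.1. Frames and covers

**Definition 2** (Frame). *A frame is a graph $T$ together with a partition of $V(T)$ into pairs of vertices at distance at least 3. The two vertices of a pair are called opposite.*

A subset of $V(T)$ is *admissible* if it contains no opposite pair. Two subsets *touch* if they intersect or are joined by an edge of $T$. A *touching family* is a family of nonempty admissible sets, any two of which touch.

**Definition 3** (Cover). *A cover of weight $w$ is a list of touching families $\mathcal F$ with weights $\lambda_{\mathcal F}\ge0$ summing to $w$, such that:*

*(i) every admissible set $S$ belongs to families of total weight at least $|S|$;*

*(ii) for every admissible set $Z$, the families that have a subset of $Z$ as a member have total weight at most $w-1$.*

It suffices to check (ii) for maximal admissible sets.

**Proposition 1.** *Let $T$ be a frame with a cover of weight $w$. Let $G$ be a triangle-free graph of order $q$ with $\alpha(G)\le a$. Suppose that $z_1,\dots,z_r$, where $r\ge0$, are pairwise nonadjacent vertices of $G$ with pairwise disjoint neighborhoods. Then there is a triangle-free graph $H$ of order $|V(T)|(q-r)$ with $\alpha(H)\le wa-r$.*

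*Proof.* Put $W=V(G)\setminus\{z_1,\dots,z_r\}$. Partition $W$ into *classes*, namely the nonempty sets $N(z_j)$ and the remaining singletons. Each class is independent in $G$. The graph $H$ has vertex set $V(T)\times W$, and $(i,u)$ is adjacent to $(j,v)$ in two cases:

- (A) $uv\in E(G)$, and $i=j$ or $ij\in E(T)$;
- (B) $i$ and $j$ are opposite, and $u$ and $v$ lie in the same class (possibly $u=v$).

*Triangles.* A triangle with three edges of type (A) projects to a triangle of $G$. A triangle with exactly one edge of type (B) puts two opposite vertices of $T$ at distance at most 2. If a triangle has two edges of type (B), their noncommon ends lie in the same layer and have positions in the same class, so they are not adjacent. Hence $H$ is triangle-free.

*Independent sets.* Let $I$ be independent in $H$. By (B), each $S_u$ is admissible, and so is each set
$$Z_j=\bigcup_{u\in N(z_j)}S_u.$$
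For a family $\mathcal F$ of the cover, put $K_{\mathcal F}=\{u\in W:S_u\in\mathcal F\}$. If $u,v\in K_{\mathcal F}$ are distinct, then $S_u$ and $S_v$ touch, so $uv\notin E(G)$ by (A). Thus $K_{\mathcal F}$ is independent in $G$.

Let $J_{\mathcal F}$ be the set of indices $j$ such that no subset of $Z_j$ belongs to $\mathcal F$. For $j\in J_{\mathcal F}$, the set $K_{\mathcal F}$ misses $N(z_j)$. Therefore $K_{\mathcal F}\cup\{z_j:j\in J_{\mathcal F}\}$ is independent, and $|K_{\mathcal F}|\le a-|J_{\mathcal F}|$.

By (ii), each $j$ belongs to $J_{\mathcal F}$ for families of total weight at least 1. Using (i), we obtain
$$|I|=\sum_u|S_u|\le\sum_{\mathcal F}\lambda_{\mathcal F}|K_{\mathcal F}|\le wa-\sum_{\mathcal F}\lambda_{\mathcal F}|J_{\mathcal F}|\le wa-r. \qquad\square$$

### 2.2. The hexagon and the cube

We regard the 6-cycle and the 3-cube as frames, with antipodal vertices opposite. Let $e(S)$ denote the number of edges inside $S$. For an edge $f$, let $\mathcal F_f$ be the family of admissible sets that meet $f$. It is a touching family.

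**Proposition 2.** *The 6-cycle has a cover of weight 4.*

*Proof.* Label the cycle $0,\dots,5$. Its eight maximal admissible sets are the six paths on three vertices and the two parity classes.

Let $\mathcal D_1$ consist of the admissible sets containing one of the edges $01,23,45$. Define $\mathcal D_2$ in the same way from $12,34,50$. The three edges of each triple touch pairwise, so both families are touching. Give weight $1/2$ to $\mathcal D_1$, to $\mathcal D_2$ and to each of the six families $\mathcal F_f$.

An admissible set $S$ lies in $2|S|-e(S)$ of the families $\mathcal F_f$ and in $e(S)$ of the families $\mathcal D_1,\mathcal D_2$. This proves (i).

The subsets of a three-vertex path occur only in four of the $\mathcal F_f$ and in $\mathcal D_1,\mathcal D_2$. The subsets of a parity class occur only in the six $\mathcal F_f$. The weight is 3 in both cases, which proves (ii). □

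**Proposition 3.** *The 3-cube has a cover of weight 5.*

*Proof.* There are $2^4=16$ maximal admissible sets. They are the six faces, the eight stars (a vertex with its three neighbors) and the two parity classes. Hence an admissible set with $e(S)=1$ is an edge, one with $e(S)=4$ is a face, and $e(S)\le4$ always holds.

Give weight $1/3$ to each of the twelve families $\mathcal F_f$. For each face $\Phi$, choose one edge $f$ of the opposite face and add $\Phi$ to $\mathcal F_f$. A face touches every nonempty set, so the enlarged families are still touching.

Next define two families $\mathcal D_1,\mathcal D_2$, each of weight $1/2$. Both contain all admissible sets with $e(S)\ge2$. From each of the six pairs of antipodal edges, one edge goes to $\mathcal D_1$ and the other to $\mathcal D_2$. The only vertices at distance at least 2 from an edge are the ends of the antipodal edge. Consequently, two sets that each contain an edge touch unless they are a pair of antipodal edges. So $\mathcal D_1$ and $\mathcal D_2$ are touching. The total weight is $4+1=5$.

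An admissible set $S$ meets $3|S|-e(S)$ edges, which gives it weight $|S|-e(S)/3$. It receives a further $1/2$ if $e(S)=1$, a further $1$ if $e(S)\in\{2,3\}$, and a further $1+1/3$ if it is a face. This proves (i).

For (ii), we count the families in which a subset of $Z$ can occur.

- If $Z$ is a face, these are $8+1$ edge families and $\mathcal D_1,\mathcal D_2$.
- If $Z$ is a star, these are 9 edge families and $\mathcal D_1,\mathcal D_2$.
- If $Z$ is a parity class, these are the 12 edge families.

The weight is 4 in every case. □

*Proof of (5), (6) and (10).* Let $G$ be a $(3,a+1)$-graph of order $q=R(3,a+1)-1$. With the hexagon and $r=1$, Proposition 1 gives a triangle-free graph of order $6(q-1)$ and independence number at most $4a-1$. This is (5). The cube with $r=0$ and $r=1$ gives (6). The hexagon with $r=0$ recovers (1).

For (10), let $G$ be a $(3,a+1)$-graph of the stated order $q$. Its neighborhoods are independent, so all degrees are at most $a$. Fix a vertex $z_1$. At most $a(a-1)$ edges join $N(z_1)$ to the nonneighbors of $z_1$, and there are at least $q-a-1$ such nonneighbors. Hence some nonneighbor $z_2$ has at most $c$ common neighbors with $z_1$. Delete these common neighbors, and apply Proposition 1 with the hexagon and $r=2$. The resulting graph has order at least $6(q-c-2)$ and independence number at most $4a-2$. □

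## 3. Layers joined by a linear order

Fix a linear order on $V(G)$. Let $D$ be a loopless digraph on a set $T$, in which arcs in both directions between two vertices are allowed. Define a graph $\Gamma$ on $T\times V(G)$ by two rules:

- for every arc $i\to j$, join $(i,u)$ to $(j,v)$ whenever $u<v$;
- if $i\ne j$ and there is no arc between them, join $(i,u)$ to $(j,u)$ for all $u$.

We call these *order edges* and *level edges*, respectively. No edge of $\Gamma$ lies inside a layer. Let $H(D,G)$ be obtained from $\Gamma$ by also joining $(i,u)$ to $(j,v)$, for all $i$ and $j$, whenever $uv\in E(G)$.

The next statement follows directly from the definitions.

**Observation 1.** *Let $I$ be independent in $H(D,G)$.*

*(a) The set $\bigcup_iX_i$ is independent in $G$.*

*(b) If $i\ne j$ and there is no arc between them, then $X_i\cap X_j=\emptyset$.*

*(c) If $i\to j$, then $u\ge v$ for all $u\in X_i$ and $v\in X_j$. In particular, $|X_i\cap X_j|\le1$.*

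*(d) If all the sets $X_i$ along a directed cycle are nonempty, then they are all the same singleton.*

### 3.1. Five layers and no $K_5$

**Proposition 4.** *Let $D$ be the directed cycle $i\to i+1$ on $\mathbb Z_5$, and let $G$ be triangle-free. Then $H=H(D,G)$ satisfies $\omega(H)\le4$ and $\alpha(H)\le\alpha(G)+3$.*

*Proof.* We first show that $\Gamma$ is triangle-free. The layers of a triangle are distinct, so they form a set $\{i,i+1,i+2\}$ or $\{i,i+1,i+3\}$. Let $u,v,x$ be the corresponding positions. The first case requires $u<v<x=u$. The second requires $u=x=v$ and $u<v$. Both are impossible.

Suppose that $Q$ is a 5-clique of $H$. Call a pair in $Q$ *old* if its positions are adjacent in $G$, and *new* otherwise. The old pairs contain no triangle, because $G$ is triangle-free. The new pairs are edges of $\Gamma$, so they contain no triangle either. In a 2-coloring of $K_5$ without a monochromatic triangle, every vertex has degree 2 in each color. Hence the old pairs form a 5-cycle, and so do the new pairs.

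Two vertices of $Q$ with the same position would have the same old neighbors, which cannot happen in a 5-cycle. So the five new pairs are order edges. Along the new cycle, the layer changes by $\pm1$ at each step. The sum of the five changes is odd and divisible by 5, so all steps have the same sign. The positions are then strictly monotone around a closed cycle, a contradiction.

Now let $I$ be independent. By Observation 1(b), each $S_u$ has at most two elements, and two elements must be consecutive. By (c),
$$|I|=\Big|\bigcup_iX_i\Big|+\big|\{i:X_i\cap X_{i+1}\ne\emptyset\}\big|.$$
If the last term were at least 4, all five sets $X_i$ would be nonempty. By (d) they would coincide, contradicting (b). Now (a) gives $|I|\le\alpha(G)+3$. □

Taking for $G$ a $(3,l)$-graph of order $R(3,l)-1$ proves (7).

### 3.2. Three colors

**Proposition 5.** *Let $t\in\{5,6\}$, and let $D$ be the disjoint union of a directed 3-cycle and a directed $(t-3)$-cycle. If $\alpha(G)\le l-1$ and $l\ge4$, then $\Gamma$ is triangle-free and $\alpha(H(D,G))\le l+t-4$.*

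*Proof.* Within a component of $D$, all edges of $\Gamma$ are order edges. Between the components, all edges are level edges. A triangle over a single component would give $u<v<x<u$. A triangle meeting both components would have all three vertices at one position, yet would contain an order edge. So $\Gamma$ is triangle-free.

Let $I$ be independent in $H(D,G)$. By Observation 1(a) and (b), the two components use disjoint sets of positions, at most $l-1$ in total. The *excess* of a component is the number of vertices of $I$ over it minus the number of positions they use. Call a component *full* if $I$ meets all its layers.

By (d), a full component of size $s$ carries exactly $s$ vertices of $I$ and has excess $s-1$. By (c), a component of size $s\in\{2,3\}$ that is not full has excess at most $s-2$.

If both components are full, then $|I|=t\le l+t-4$. Otherwise the total excess is at most $t-3$, and $|I|\le(l-1)+(t-3)$. □

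To prove (8), let $G$ be a $(k,l)$-graph of order $R(k,l)-1$. Color the edges of $\Gamma$ green, the other edges of $H(D,G)$ blue, and all remaining pairs red.

There is no green triangle. A blue clique projects injectively onto a clique of $G$, so there is no blue $K_k$. A red clique is independent in $H(D,G)$, so there is no red $K_{l+t-3}$. Hence
$$R(3,k,l+t-3)\ge t\,(R(k,l)-1)+1\qquad (t=5,6),$$
which is (8).

### 3.3. Seven layers

Let $D$ be the cycle on $\mathbb Z_7$ with all arcs in both directions. In $\Gamma$, vertices of consecutive layers are then adjacent exactly when their positions differ. Vertices of distinct nonconsecutive layers are adjacent exactly when their positions agree.

**Proposition 6.** *Let $G$ have order $q$, and let $U\subseteq V(G)$. Let $H$ be the subgraph of $H(D,G)$ induced by the whole of layers $0,1,3,4$ and by the positions of $U$ in layers $2,5,6$. Then $H$ has order $4q+3|U|$, and*
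$$\omega(H)\le2\omega(G)+\omega(G[U]),\qquad \alpha(H)\le\max\{\alpha(G)+1,\,4\}.$$

*Proof.* Let $I$ be independent. Every nonempty $S_u$ is a singleton or a pair of consecutive layers. For $u\ne v$, no element of $S_u$ is consecutive to an element of $S_v$.

If at most one $S_u$ is a pair, then $|I|\le\alpha(G)+1$. If $S_u=\{i,i+1\}$, every other $S_v$ lies in $\{i+3,i+4,i+5\}$. A second pair within these three layers excludes all three of them at every further position. In that case $|I|=4$.

Now let $I$ be a clique. No $S_u$ contains two consecutive layers, so $|S_u|\le3$. Let $u\ne v$ be nonadjacent in $G$, with $S_u$ and $S_v$ nonempty. Then every element of $S_u$ is consecutive to every element of $S_v$. After exchanging $u$ and $v$ if necessary,
$$S_u=\{i\}\quad\text{and}\quad S_v\subseteq\{i-1,i+1\}. \tag{11}$$

Color the layers $0,\dots,6$ properly by $(\gamma_0,\dots,\gamma_6)=(1,2,3,1,2,1,2)$. To each possible nonempty set $S$ assign a set $\varphi(S)\subseteq\{1,2,3\}$ of the same size:
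$$\varphi(\{i\})=\{\gamma_i\},\qquad \varphi(\{i-1,i+1\})=\{1,2,3\}\setminus\{\gamma_i\},\qquad \varphi(\{i,i+3\})=\{1,2\},$$
and $\varphi(S)=\{1,2,3\}$ if $|S|=3$. Put $\varphi(\emptyset)=\emptyset$.

In situation (11), the sets $\varphi(S_u)$ and $\varphi(S_v)$ are disjoint. Therefore each $C_h=\{u:h\in\varphi(S_u)\}$ is a clique of $G$, and $|I|=|C_1|+|C_2|+|C_3|$.

Finally, suppose that $u\notin U$, so that $S_u\subseteq\{0,1,3,4\}$. If $S_u$ is nonempty, it is a singleton of color 1 or 2, a pair at cyclic distance 3, or the pair $\{1,3\}$. Since $\gamma_2=3$, in each case $3\notin\varphi(S_u)$. Thus $C_3\subseteq U$, and the bound on $\omega(H)$ follows. □

Take for $G$ a $(k,l)$-graph of order $R(k,l)-1$, with $l\ge4$. The choice $U=V(G)$ gives (9) and completes the proof of Theorem 1. The choice $U=\emptyset$ recovers the four-layer inequality of [13].

## 4. Numerical results

Table 1 compares the bounds for $R(3,n)$ in Theorem 2 with those given by (1) and (4) from the same inputs. We know of no published bound that reaches the new values.

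| $n$ | 63 | 64 | 67 | 68 | 72 | 76 | 79 | 80 | 81 | 83 | 84 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| from (1) and (4) | 494 | 498 | 560 | 564 | 606 | 642 | 668 | 672 | 727 | 734 | 738 |
| new bound | **523** | **547** | **565** | **589** | **625** | **655** | **697** | **729** | **737** | **757** | **781** |

Table 1: Lower bounds for $R(3,n)$.

Table 2 treats the remaining cases. Values marked † are those we recall from earlier revisions of [10]; we were not able to check them against revision 18. No proof depends on them.

| Number | earlier bound | new bound | improvement |
|---|---|---|---|
| $R(5,16)$ | 293 [3] | **301** | 8 |
| $R(5,20)$ | 424† | **461** | 37 |
| $R(5,21)$ | 441† | **496** | 55 |
| $R(5,22)$ | 492† | **526** | 34 |
| $R(5,23)$ | 525, by (2) and [9] | **551** | 26 |
| $R(7,12)$ | 417† | **420** | 3 |
| $R(7,16)$ | 649 [8] | **708** | 59 |
| $R(8,18)$ | 1049† | **1123** | 74 |
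| $R(8,19)$ | 1237† | **1429** | 192 |
| $R(3,3,11)$ | 174† | **176** | 2 |
| $R(3,3,12)$ | 194† | **211** | 17 |
| $R(3,3,13)$ | 217† | **235** | 18 |
| $R(3,3,14)$ | 242† | **277** | 35 |
| $R(3,3,15)$ | 269† | **313** | 44 |
| $R(3,3,16)$ | 293, by (3) and [8] | **361** | 68 |

Table 2: Lower bounds for other small Ramsey numbers.

Each of the 17 colorings of [4] is also an input to Theorem 1. For example, the bounds $R(3,40)\ge297$, $R(3,41)\ge311$, $R(3,44)\ge339$ and $R(3,46)\ge362$ give the following.

- By (5), $R(3,160)\ge1855$, whereas (1) and (4) give 1788.
- By (7), $R(5,47)\ge1691$, whereas (2) gives 1445.
- By (8), $R(3,3,47)\ge1861$, using $R(3,44)\ge339$ and the five-layer inequality together with $R(3,3,47)\ge R(3,3,46)$ gives only 1691, while the six-layer inequality gives $6\cdot339-5=2029$; inequality (3) gives 1445. Thus $R(3,3,47)\ge2029$.

## 5. Conclusions

We gave layered constructions with five to eight layers that obtain more from a certified coloring than the classical recursions (1)–(3) do, and we derived 26 numerical bounds from them. They do not compete with direct search for $R(3,n)$ when $n\le49$.

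Two questions remain. The first is to find larger frames with covers of small weight, which is a finite problem suited to linear and integer programming. The second is to search for Ramsey graphs with several nonadjacent vertices whose neighborhoods are disjoint. By Proposition 1, each such vertex lowers the bound on the independence number of the six-layer graph by one at a cost of only six vertices.

## References

[1] B. Andrásfai. Graphentheoretische Extremalprobleme. *Acta Mathematica Academiae Scientiarum Hungaricae*, 15:413–438, 1964.

[2] F. Chung, R. Cleve, and P. Dagum. A note on constructive lower bounds for the Ramsey numbers $R(3,t)$. *Journal of Combinatorial Theory, Series B*, 57(1):150–155, 1993.

[3] G. Exoo and M. Tatarevic. New lower bounds for 28 classical Ramsey numbers. *Electronic Journal of Combinatorics*, 22(3):P3.11, 2015.

[4] F. Furini, I. Ljubić, and P. San Segundo. New IP-based lower bounds for small Ramsey numbers using circulant graphs. Preprint.

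[5] A. Gyárfás, A. Sebő, and N. Trotignon. The chromatic gap and its extremes. *Journal of Combinatorial Theory, Series B*, 102:1155–1178, 2012.

[6] Z. Hefty, P. Horn, D. King, and F. Pfender. Improving $R(3,k)$ in just two bites. arXiv:2510.19718, 2025.

[7] Y. Jiang, M. Liang, Y. Teng, and X. Xu. Random cyclic triangle-free graphs of prime order. *Journal of Mathematics*, 2021.

[8] M. Kejriwal. Small Ramsey numbers in Lean. arXiv:2612.04412, 2026.

[9] A. Nagda, P. Raghavan, and A. Thakurta. Reinforced generation of combinatorial structures: Ramsey numbers. arXiv:2603.09172, 2026.

[10] S. Radziszowski. Small Ramsey numbers. *Electronic Journal of Combinatorics*, Dynamic Survey DS1, revision 18, 2026.

[11] F. Rowley. A generalised linear Ramsey graph construction. arXiv:1912.01164, 2019.

[12] M. Tatarevic. A constructive two-parameter Ramsey increment. arXiv:2608.06531, 2026.

[13] X. Xu, Z. Xie, G. Exoo, and S. Radziszowski. Constructive lower bounds on classical multicolor Ramsey numbers. *Electronic Journal of Combinatorics*, 11(1):R35, 2004.

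[14] R. Zhu, X. Xu, and S. Radziszowski. A step forwards on the Erdős–Sós problem concerning the Ramsey numbers $R(3,k)$. arXiv:1507.01133, 2015.

## Appendix. Proof of Theorem 2

*Proof.* We use the following published lower bounds [8, 9, 10]. The graph for $n=17$ is due to the authors of [9] and is verified in [8, Table 3].

| $n$ | 9 | 10 | 11 | 12 | 13 | 17 | 18 | 19 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $R(3,n)\ge$ | 36 | 40 | 47 | 53 | 61 | 93 | 100 | 106 | 111 | 122 | 132 |

We also use $R(6,6)\ge102$, $R(7,7)\ge205$ and $R(5,6)\le87$ [10].

*The numbers $R(3,n)$.* Inequality (5) with $a=16,17,18,19,21$ gives the bounds for $n=64,68,72,76,84$. Inequalities (6) with $a=16$ give those for $n=81$ and $n=80$. Inequality (10) with $(a,q)=(16,92),(17,99),(20,121),(21,131)$ has $c=3$ in each case, and gives the bounds for $n=63,67,79,83$.

*The numbers $R(5,n)$.* Apply (7) with $l=13,17,18,19,20$.

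*The numbers $R(3,3,n)$.* Take $k=3$ in (8). The first inequality with $l=9$ gives $n=11$. The second with $l=9,\dots,13$ gives $n=12,\dots,16$.

*The numbers $R(7,16)$ and $R(8,19)$.* Apply (9) with $k=l=6$ and with $k=l=7$, and use $R(m,n)=R(n,m)$.

*The number $R(7,12)$.* Let $G$ be a $(6,6)$-graph of order 101. Since $R(6,5)\le87$, it has an independent set $U$ of size 5. Proposition 6 gives a graph of order $404+15=419$ with clique number at most 11 and independence number at most 6.

*The number $R(8,18)$.* Let $G$ be a $(7,7)$-graph of order 204. After replacing $G$ by its complement if necessary, some vertex has a set $U$ of 102 neighbors. Then $\omega(G[U])\le5$. Proposition 6 gives a graph of order $816+306=1122$ with clique number at most 17 and independence number at most 7. □
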